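# Temporal Network Creation Games with Flexible Labels: Tight Bounds for Proper Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Transportation and communication networks are often built by independent parties who decide both whom to connect to and when. Gawendowicz, Klodt, Morgensterns and Skretas model this by a game in which $n$ agents buy edges, choose their time labels, and want to reach everyone. When adjacent edges may not share a label, they prove that the Price of Anarchy is $\Omega(\log n)$.

We show that it is $\Theta(\sqrt n)$. For even $n$ and every integer $t$ with $1+\log_2 n\le t\le 1+\sqrt{n/3}$, we also determine the worst ratio among equilibria of lifetime at most $t$ exactly: it is $tn/(4n-8)$.

We then settle two cases with strict paths that were left open. With arbitrarily low labels, a socially optimal equilibrium exists for every $n\ge4$, whereas existence was known only for $n\le6$. With the label cost that favors late labels, the Price of Stability is below $1+1/(2n-4)$ for $n\ge16$.

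## 1 Introduction

A carrier that opens a new route also picks its departure time, and an employee who arranges a meeting also picks its slot. Goods or information can follow a chain of such connections only if the times are in the right order. The participants also compete for time, since nobody can attend two meetings at once. We ask how wasteful the resulting network can be when everyone plans selfishly.

Gawendowicz et al. [8] introduced a game for this setting. Each agent is a vertex and buys incident edges with labels of its choice, aiming to reach all other agents with few purchases. In their *proper label model*, adjacent edges must have different labels. They show that the hypercube is an equilibrium, so the Price of Anarchy (PoA) is $\Omega(\log n)$.

Dense equilibria are hard to construct in this game because the agents have so much freedom. One early edge to a well-connected vertex can replace many purchases. An equilibrium must rule out such shortcuts for every endpoint and every label.

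### 1.1 Our Contribution

Our main result (Theorems 8 and 10) is that the PoA of the proper label model is $\Theta(\sqrt n)$, together with exact values for bounded lifetime. The equilibria behind the exact values are unions of perfect matchings, one per label, so every useful time slot is occupied. We choose the matchings so that temporal walks correspond to subset sums in a cyclic group. It then suffices to find a long sequence whose subset sums cover the group and in which every term is indispensable in a suitable sense.

We also resolve both entries marked as unknown in the table of results of [8]. One concerns the existence of Nash equilibria (NE), and the other concerns the Price of Stability (PoS).

| Variant | Quantity | Known [8] | This paper |
|---|---|---|---|
| Proper labels | PoA | $\Omega(\log n)$ | $\Theta(\sqrt n)$ (Thm. 10) |
| Proper labels, lifetime $\le t$ | PoA | – | $tn/(4n-8)$* (Thm. 8) |
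| Arbitrary low labels, strict | NE exists, PoS $=1$ | $n\le6$ | all $n\ge4$ (Thm. 12) |
| Label cost $f^\uparrow$, non-strict | PoA | $\le3$ | $<2$ (Prop. 13) |
| Label cost $f^\uparrow$, strict | PoS | open | $<1+\frac1{2n-4}$ for $n\ge16$ (Thm. 14) |

Table 1: Summary of results. *For even $n$ and $1+\log_2n\le t\le1+\sqrt{n/3}$.

Section 2 defines the game. Sections 3, 4 and 5 treat proper labels, arbitrarily low labels and monotone label costs, respectively.

### 1.2 Related Work

Network creation games go back to Fabrikant et al. [7]. Bilò et al. [3] defined a temporal version in which a host graph prescribes the labels, and later added terminals and non-local purchases [4]. Our $O(\sqrt n)$ upper bound is an application of the density bound in [3]; our contribution is the matching lower bound for flexible labels. The witnesses used below are the necessary-edge certificates of [3]. The observation that a very late edge reaches only its endpoint appears in both [3] and [8]. Bui-Xuan et al. [5] also let agents choose labels, but charge for distances and do not require properness.

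Kempe et al. [9] showed that the labeled hypercube is minimally temporally connected, and Axiotis and Fotakis [1] found graphs whose temporal spanners all have quadratic size. Minimality does not imply stability, since an edge must be needed by its buyer, who may also replace it.

From gossip theory we use the $2n-4$ bound and the four-cycle scheme attaining it [2]. Our dense graphs have the bipartite cyclic form of Knödel graphs [10, 6], with different shifts.

## 2 Preliminaries

Throughout, $n\ge4$, and $[x,y]$ denotes an interval of integers.

### 2.1 Temporal Graphs

A *temporal graph* is a simple undirected graph with an integer label $\lambda(e)$ on each edge. An edge with label $\ell$ is an *$\ell$-edge*. If all labels are positive, the largest is the *lifetime*. The labeling is *proper* if adjacent edges have different labels.

A path or walk is *strict temporal* if its labels increase, and *non-strict temporal* if they never decrease. For paths in a properly labeled graph the two notions agree. A temporal walk contains a temporal path with the same ends. A graph is *temporally connected* if every vertex reaches every other by a temporal path.

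### 2.2 The Model

We use the game of [8]. There is a set $V$ of $n$ agents. Agent $u$ chooses a finite set $S_u\subseteq(V\setminus\{u\})\times\mathbb Z$, where $(v,\ell)$ is a purchase of the edge $uv$ with label $\ell$. A profile $\mathbf s$ creates the graph $G(\mathbf s)$ of all purchased edges. An edge bought more than once receives the smallest label bought. The cost of $u$ is
$$|S_u|+\sum_{(v,\ell)\in S_u}f_{\mathbf s}(uv)+P_{\mathbf s}(u)+K\cdot|\{v:u\text{ does not reach }v\}|.$$
Here $f_{\mathbf s}$ is a label cost with values between $0$ and $1/n$, $P_{\mathbf s}$ is a penalty, and $K$ is sufficiently large, say $K\ge n^2$.

A profile is a NE if no agent can lower its cost by changing its own strategy. The social cost is the sum of all costs. The PoA and PoS are the largest and smallest social cost of a NE, divided by the minimum social cost.

### 2.3 Variants

- **Proper labels.** There is no label cost. An agent pays a penalty of at least $K$ if it buys a label below $1$, or buys an edge that shares its label with an adjacent edge.
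- **Arbitrary low labels.** There is no label cost and no penalty.
- **Label cost $f^\uparrow$.** Labels below $1$ are penalized by at least $K$. With $E$ the edge set of $G(\mathbf s)$,
$$f^\uparrow_{\mathbf s}(e)=\frac{|\{e'\in E:\lambda(e')>\lambda(e)\}|}{n|E|}.$$

Our proper label model is the one described in Sections 1.1 and 5 of [8] and used in the proofs there. The penalty formula displayed in Section 2.3 of [8] is weaker, as it allows two agents to buy the same label toward a third. Proposition 11 determines the strict PoA under that formula too.

**Lemma 1.** *In these variants, every NE is penalty-free and temporally connected, and has no edge bought twice. With strict paths or proper labels, the minimum social cost is at least $2n-4$, with equality if there is no label cost.*

*Proof.* An agent can buy edges with distinct, unused, large labels to all agents that do not buy an edge to it. This costs at most $n<K$, so no agent pays $K$ in a NE. If an edge is bought twice, canceling a purchase with the largest label saves cost and leaves the graph unchanged.

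A profile of social cost below $K$ is penalty-free and temporally connected. With strict paths or proper labels, listing its edges by label, with ties broken arbitrarily, gives a sequence of calls after which everyone knows everyone's information. Such a sequence has at least $2n-4$ calls [2]. The graph constructed in Theorem 12 is properly labeled, temporally connected and has $2n-4$ edges. Shifting its labels to be positive gives equality. ∎

## 3 Proper Label Model

Theorems 8 and 10 hold for both strict and non-strict paths, because only properly labeled graphs occur in their proofs. Let $\mathrm{PoA}(n,t)$ be the largest social cost of a NE of lifetime at most $t$, divided by $2n-4$. Deviations may still use labels above $t$.

### 3.1 Witnesses

Let $e$ be an edge at $u$ in a temporally connected graph. A vertex $w\ne u$ is a *witness* for $e$ at $u$ if every temporal path from $u$ to $w$ starts with $e$. Different edges at $u$ have different witnesses. After a deviation, we call an edge *new* if it was not present with the same label before.

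**Lemma 2.** *Let $\mathbf s$ be penalty-free and temporally connected, with no edge bought twice. Suppose that a witness at $u$ has been fixed for every edge bought by $u$. Suppose also that, in every penalty-free deviation of $u$, the temporal paths from $u$ starting with any one new edge reach at most one of these witnesses. Then $u$ has no improving deviation.*

*Proof.* In an improving deviation, $u$ pays no penalty and reaches everyone. All new edges are bought by $u$, so the labeling is still proper.

For each edge $e$ originally bought by $u$, choose a temporal path to its witness in the resulting graph, and let $\varphi(e)$ be its first edge. The remaining edges avoid $u$ and are unchanged. Hence either $\varphi(e)$ is new, or the whole path existed before and $\varphi(e)=e$. By assumption $\varphi$ is injective. Agent $u$ pays for every $\varphi(e)$, so it buys at least as many edges as before. ∎

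### 3.2 Rigid Sequences

For a sequence $d_1,\dots,d_k$ in $\mathbb Z_N$ and $I\subseteq[1,k]$, write $d(I)=\sum_{i\in I}d_i$.

**Definition 3.** The sequence is *rigid* if

- **(R1)** every element of $\mathbb Z_N$ equals $d(I)$ for some $I$;
- **(R2)** $d(I)\neq0$ for every nonempty $I$;
- **(R3)** for each $j\in[1,k]$ there is a nonzero $w_j\in\mathbb Z_N$ such that $d(I)=w_j$ implies $\min I=j$.

We start from the familiar fact that no integer in $[a,2a]$ is a sum of two or more distinct integers from that interval. Define
$$D_a=[a,2a-2]\cup\{2a\},\qquad M(a)=\frac{3a^2-9a+4}{2}.$$
The set $D_a$ has $a$ elements, and their sum is $M(a)+4a-1$.

**Lemma 4.** *For $a\ge4$, every integer in $[2a,\,2a+M(a)-1]$ is a subset sum of $D_a$.*

*Proof.* The sums of $j$ distinct elements of $[a,2a-2]$ fill the interval
$$J_j=[\ell_j,\ \ell_j+j(a-1-j)],\qquad \ell_j=ja+\tbinom j2 .$$
Thus each interval in the list
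$$2a+J_0,\ J_2,\ 2a+J_1,\ J_3,\ \dots,\ 2a+J_{a-3},\ J_{a-1}$$
consists of subset sums of $D_a$. The first is $\{2a\}$ and the last is $\{2a+M(a)-1\}$. It suffices to show that each interval starts at most one after its predecessor ends.

For $0\le j\le a-3$, the interval $2a+J_j$ ends at or after $\ell_j+2a+2j$, and $J_{j+2}$ starts at $\ell_j+2a+2j+1$.

For $2\le j\le a-2$, the interval $J_j$ ends at or after $\ell_j+2(a-1-j)\ge\ell_j+a-j$, and $2a+J_{j-1}$ starts at $\ell_j+a-j+1$. ∎

We now add roughly doubling terms to reach a prescribed modulus.

**Lemma 5.** *If $k,N$ are positive integers with $\frac32k^2\le N\le2^{k-1}$, then $\mathbb Z_N$ has a rigid sequence of length $k$.*

*Proof.* The hypothesis forces $k\ge8$. Choose the largest $a\in[4,k]$ with
$$N-2a\le2^{k-a}M(a).$$
The value $a=4$ qualifies because $M(4)=8$. The value $a=k$ does not, because $M(k)+2k<\frac32k^2$. So $s=k-a\ge1$. Since $M(a+1)=M(a)+3a-3\ge M(a)+2a+1$, maximality gives
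$$2^{s-1}\bigl(M(a)+2a+1\bigr)<N-2a\le2^sM(a).$$

Put $M_0=M(a)$. For $j\in[1,s]$, put
$$M_j=\left\lceil\frac{N-2a}{2^{s-j}}\right\rceil,\qquad h_j=M_j-M_{j-1}.$$
Then $2a+2\le h_1\le M_0$. For $j\ge2$ we have $M_{j-1}=\lceil M_j/2\rceil$, so $h_j\in\{M_{j-1}-1,M_{j-1}\}$. Consequently
$$2a+2\le h_j\le M_{j-1}\qquad(1\le j\le s),\tag{1}$$
$$h_i\ge M_j-1=M_{j-1}+h_j-1>M_{j-1}+2a\qquad(1\le j<i\le s).\tag{2}$$

Our sequence is $h_s,h_{s-1},\dots,h_1$, followed by the elements of $D_a$ in any order. Let $E_j$ be the subsequence consisting of $h_j,\dots,h_1$ and $D_a$. Its total is $M_j+4a-1$. Over the integers, the following hold for $0\le j\le s$.

- **(A)** Every integer in $[2a,2a+M_j-1]$ is a subset sum of $E_j$. This follows from Lemma 4 by induction, using $h_j\le M_{j-1}$.
- **(B)** A nonempty subset of $E_j$ with sum at most $2a$ is a single element of $D_a$. This follows from (1).
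- **(C)** $M_j+2a$ is not a subset sum of $E_j$. Otherwise the complement would have sum $2a-1$, contradicting (B).

The whole sequence has total $N+2a-1$, which is less than $2N$.

*(R1).* The empty set, the singletons and (A) give $0$, $[a,2a-2]$ and $[2a,N-1]$. The complements of the singletons in $[a,2a-2]$ give the residues $[1,a-1]$. The whole sequence gives the residue $2a-1$.

*(R2).* A nonempty subset with residue $0$ would have sum $N=M_s+2a$, contradicting (C).

*(R3).* For a term $d\in D_a$, take $w=d$. A subset with sum $N+d$ would have a complement with sum $2a-1-d\in\{-1\}\cup[1,a-1]$, which is impossible. By (B), the only subset with residue $d$ is therefore $\{d\}$.

For the term $h_j$, take $w=M_{j-1}+2a$. Then $2a\le w<N$, so $N+w$ exceeds the total, and a subset with residue $w$ has sum exactly $w$. By (2) it contains no $h_i$ with $i>j$. By (C) it is not contained in $E_{j-1}$. Its first term is thus $h_j$. ∎

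### 3.3 Dense Equilibria

Given a rigid sequence, set $g_j=d_j+\dots+d_k$ for $j\in[1,k]$, and $g_{k+1}=0$. Define a temporal graph $\Gamma$ on the $2N$ vertices $p_x,q_x$ with $x\in\mathbb Z_N$. For every $x$ and every $j\in[1,k+1]$, join $p_x$ to $q_{x+g_j}$ by a $j$-edge.

**Lemma 6.** *The graph $\Gamma$ is simple and temporally connected. Each label in $[1,k+1]$ forms a perfect matching, and every edge has a witness at each endpoint. At $p_x$, the vertex $p_{x+w_j}$ is a witness for the $j$-edge when $j\le k$, and $q_x$ is a witness for the $(k+1)$-edge.*

*Proof.* By (R2) the $g_j$ are distinct, so $\Gamma$ is simple. Each label is a perfect matching by definition. The map $p_x\leftrightarrow q_{-x}$ preserves edges and labels, so it suffices to study walks from $p_x$.

Every sequence of labels $j_1<\dots<j_r$ determines exactly one strict temporal walk from $p_x$. If $r$ is odd, put $j_{r+1}=k+1$. The final vertex has index
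$$x+g_{j_1}-g_{j_2}+g_{j_3}-\cdots=x+d(I),\qquad I=[j_1,j_2-1]\cup[j_3,j_4-1]\cup\cdots.$$
It is a $p$-vertex if $r$ is even and a $q$-vertex if $r$ is odd.

Conversely, splitting any $I\subseteq[1,k]$ into maximal intervals gives a label sequence of even length, and hence a walk to $p_{x+d(I)}$. Appending the label $k+1$, or deleting it if it is already present, gives a walk to $q_{x+d(I)}$. By (R1), $p_x$ reaches everyone.

For a nonempty walk, either $j_1\le k$ and $\min I=j_1$, or $j_1=k+1$ and $I=\emptyset$. By (R3), every walk to $p_{x+w_j}$ starts with label $j$. By (R2), every walk to $q_x$ starts with label $k+1$. ∎

**Lemma 7.** *Every assignment of each edge of $\Gamma$ to one of its endpoints is a NE.*

*Proof.* Consider a penalty-free deviation of $u$ and a new edge $uv$ with label $\ell$. Suppose $\ell\le k+1$. Then $v$ has an $\ell$-edge in $\Gamma$. That edge is not $uv$, since $uv$ is new. So it is not incident to $u$ and is still present, which makes $u$ pay a penalty.

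Hence $\ell>k+1$, and every temporal path from $u$ that starts with $uv$ ends at $v$. Lemma 2 applies. ∎

**Theorem 8.** *In the proper label model, let $n$ be even and let $t$ be an integer with $1+\log_2n\le t\le1+\sqrt{n/3}$. Then*
$$\mathrm{PoA}(n,t)=\frac{tn}{4n-8}.$$

*Proof.* Each label of a NE forms a matching, so a NE of lifetime at most $t$ has at most $tn/2$ edges. The values $N=n/2$ and $k=t-1$ satisfy the hypothesis of Lemma 5. Lemma 7 then gives a NE of lifetime $t$ with exactly $tn/2$ edges. ∎

The lower end of this range is within one of the best possible, since a temporally connected proper labeling has lifetime at least $\log_2n$ [8, Corollary 17].

Perfect matchings require an even number of agents. The next construction removes this restriction.

**Lemma 9.** *If $\mathbb Z_N$ has a rigid sequence of length $k\geq 1$ and $3N\le n\le4N$, there is a NE on $n$ agents with lifetime $k+3$ and at least $(k+1)N$ edges.*

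*Proof.* Take $\Gamma$, raise all labels by one, and let the $p$-vertices buy all its edges. For a vertex $v$ of $\Gamma$, let $\bar v$ be its partner in the earliest matching.

Choose a set $W$ of $n-2N$ vertices of $\Gamma$ containing all $p$-vertices. For each $v\in W$, add an agent $z_v$. Let $z_v$ buy a $1$-edge to $v$, and let $\bar v$ buy a $(k+3)$-edge to $z_v$. The labeling is proper. Everyone reaches all of $\Gamma$ by time $k+2$, and all added agents by time $k+3$.

Agent $z_v$ buys one edge and would reach only $\bar v$ without it. A $q$-vertex $u$ also buys one edge, to $z_{\bar u}$. Without it, $u$ cannot reach $z_{\bar u}$, whose other edge has label $1$ and is not incident to $u$. So these agents cannot improve.

Now let $u=p_x$. A temporal path between vertices of $\Gamma$ that passes through $z_v$ must be exactly $v,z_v,\bar v$. Since $\bar u=q_{x+g_1}\ne q_x$, the witnesses from Lemma 6 remain witnesses. If $u$ buys an edge to $z_{\bar u}$, then $z_{\bar u}$ is a witness for that edge, as in the previous paragraph.

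In a penalty-free deviation of $u$, the $1$-edge $uz_u$ remains, so new edges have label at least $2$. As in Lemma 7, a new edge into $\Gamma$ has label at least $k+3$ and leads only to its endpoint. A new edge to $z_v$ leads at most to $z_v$ and $\bar v$. These are not both witnesses, because if $z_v$ is a witness then $\bar v=u$. Lemma 2 applies. ∎

For the upper bound we use the following result of Bilò et al. [3, Theorem 9]. Suppose that $n$ agents buy incident edges of a complete host graph with prescribed labels. Each pays $1$ per edge and $K$ per vertex that it does not reach by a non-strict temporal path. If no agent can improve by adding or deleting one edge, the created graph has fewer than $\sqrt6\,n^{3/2}+n$ edges.

**Theorem 10.** *In the proper label model, for every $n\ge288$,*
$$\frac{\sqrt n}{13}\le\mathrm{PoA}\le\frac{\sqrt6\,n^{3/2}+n}{2n-4}.$$
*Moreover, $\mathrm{PoA}(n,t)=\Theta(\min\{t,\sqrt n\})$ uniformly over $n\ge288$ and integers $t\ge3+\log_2n$.*

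*Proof.* Take a NE and extend its graph to a complete host graph with arbitrary labels on the missing edges. In the host game, adding an edge does not help, because everyone already reaches everyone. Deleting an edge preserves properness, so an improving deletion in the host game would also be improving in ours. The cited theorem gives the upper bound. For lifetime at most $t$, we additionally have the bound of $tn/2$ edges.

For the lower bound, let $t\ge3+\log_2n$ and put
$$N=\lfloor n/3\rfloor,\qquad k^*=\lfloor\sqrt{2N/3}\rfloor\ge8,\qquad k=\min\{k^*,t-3\}.$$
Then $\frac32k^2\le N$. Also $N<\frac32(k^*+1)^2\le2^{k^*-1}$ and $N\le n/2\le2^{t-4}$, so $N\le2^{k-1}$. Lemmas 5 and 9 give a NE of lifetime at most $t$. Since $N\ge(n-2)/3$, its ratio to the optimum is at least
$$\frac{(k+1)N}{2n-4}\ge\frac{k+1}6\ge\min\left\{\frac{t-2}6,\frac{\sqrt{2(n-2)}}{18}\right\}\ge\min\left\{\frac{t-2}6,\frac{\sqrt n}{13}\right\}.$$
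Taking $t$ large gives the bound on the unrestricted PoA. ∎

We finish with the weaker penalty mentioned in Section 2.3. Its equilibria need not be properly labeled.

**Proposition 11.** *Suppose that $u$ is penalized only for buying a label below $1$, for buying one label toward two agents, or for buying $(v,\ell)$ while $v$ also buys label $\ell$. With strict paths and no label cost, the PoA is $\binom n2/(2n-4)$.*

*Proof.* The proof of Lemma 1 still applies and gives the upper bound. For the lower bound, name the agents $v_1,\dots,v_n$ and let $v_i$ buy $(v_j,j)$ for all $j<i$. This creates a clique without penalties, in which all edges at $v_j$ have label at most $j$.

In a penalty-free deviation of $v_i$, a purchase toward $v_h$ must have label at least $h$. A path from $v_i$ whose first step is to $v_h$ with $h<i$ therefore ends there. If $h>i$, the first label is $i$, so the path cannot continue to any $v_j$ with $j<i$. Thus $v_i$ needs a direct edge to every such $v_j$ and cannot improve. ∎

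## 4 Arbitrary Low Label Model

Here an agent can always buy an edge that precedes all others, so occupied time slots offer no protection. We instead make each agent that buys two edges need two targets which no single purchase can serve. The construction extends the examples for $n\le6$ in [8, Theorem 22].

**Theorem 12.** *In the arbitrary low label model with strict paths, there is a NE with $2n-4$ edges for every $n\ge4$. Hence $\mathrm{PoS}=1$.*

*Proof.* Split the agents into two arms $x_0,x_1,\dots$ and $y_0,y_1,\dots$, each with at least two vertices. The $x$-arm makes the following purchases:

- $x_0$ buys a $0$-edge to $y_1$;
- $x_i$ buys a $(-i)$-edge to $x_{i-1}$, for $i\ge1$;
- $x_i$ buys an $(i+1)$-edge to $x_{i+2}$, whenever $x_{i+2}$ exists.

The $y$-arm does the same with $x$ and $y$ exchanged. There are $n+(n-4)$ edges. The labeling is proper: the edges at $x_0$ have distinct labels from $\{-1,0,1\}$, and those at $x_i$ for $i\geq1$ have distinct labels from $\{-i-1,-i,i-1,i+1\}$.

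Every $x_i$ reaches $x_0$ and $x_1$ by time $-1$, and hence $y_0$ and $y_1$ by time $0$. From these four vertices, the positive edges lead to everyone else. By symmetry, the graph is temporally connected. Note that positive edges preserve both the arm and the parity of the index.

Fix $u=x_i$, and let $G'$ be the graph without the purchases of $u$. After any deviation, a temporal path from $u$ is either a temporal path of $G'$, or an edge bought by $u$ followed by such a path.

First, no temporal path of $G'$ leads from $X=\{x_j:j\ge i\}$ to $y_1$. Such a path would have to change arms on a $0$-edge. Before that it uses only negative edges, which keep it in $X$. It cannot use $x_0y_1$, because $x_0\in X$ means $u=x_0$, and then this edge is absent. So it crosses from $x_1$ to $y_0$, after which it visits only even indices. Since $u\in X$, agent $u$ must buy an edge to a vertex outside $X$.

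Second, suppose that $x_{i+2}$ exists, and let $Z=\{x_j:j>i\}$. No temporal path of $G'$ leads from outside $Z$ to $x_{i+2}$. Indeed, every edge of $G'$ entering $Z$ does so at $x_{i+1}$ and has label at least $-i-1$. The negative edges inside $Z$ have label at most $-i-2$. After its last entry into $Z$, a path therefore uses only positive edges and keeps the parity of $i+1$. Since $u\notin Z$, agent $u$ must buy an edge into $Z\subseteq X$.

To reach everyone, $u$ thus needs at least as many purchases as it currently makes. The same holds in the $y$-arm. The profile is a NE, and it is optimal by the lower bound in Lemma 1. ∎

## 5 Monotone Label Cost Model

For an agent $u$, let $\mu$ be the number of pairs $(e,e')$ such that $u$ buys $e$ and $\lambda(e')>\lambda(e)$. If there are $m$ edges, the label cost of $u$ under $f^\uparrow$ is $\mu/(nm)$. When no edge is bought twice, this is less than $1$, and the label costs of all agents sum to at most
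$$\frac{\binom m2}{nm}=\frac{m-1}{2n}.\tag{3}$$

### 5.1 Non-strict Paths

**Proposition 13.** *With label cost $f^\uparrow$ and non-strict paths, $\mathrm{PoA}<2$.*

*Proof.* Each agent's label cost in a NE is below $1$, so the profile remains a NE when label costs are removed. Such an equilibrium has $m\le2n-3$ edges [8, Lemma 4]. By (3), the social cost is less than $2n-2$. The optimum is at least $n-1$. ∎

### 5.2 Strict Paths

Agents now want to postpone their edges, so postponing must either destroy reachability or bring no saving. We attach two trees to the four-cycle of the gossip scheme. Combining $1$-edges to a hub with a late outgoing tree also occurs in the equilibria of [5].

**Theorem 14.** *With label cost $f^\uparrow$ and strict paths, for every $n\ge16$ there is a NE with $2n-4$ edges, and*
$$\mathrm{PoS}<1+\frac1{2n-4}.$$

*Proof.* Partition the agents into two vertices $b_1,b_2$ and two rooted trees $T_1,T_2$. The root $a_i$ of $T_i$ has one child $c_i$, which has two children. Each of these two has at least one child, and all vertices at depth three are leaves. There are $n-10$ leaves in total. The purchases are:

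- every vertex of $T_i$ other than $a_i$ buys a $1$-edge to $b_i$;
- $a_i$ buys a $2$-edge to $b_i$;
- $b_i$ buys a $3$-edge to $a_{3-i}$;
- every tree vertex at depth $0$, $1$ or $2$ buys the edges to its children, with label $4$, $5$ or $6$, respectively.

Each agent buys exactly one edge of the first three kinds, its *main edge*. There are $m=2n-4$ edges. Every agent reaches $a_1,a_2,b_1,b_2$ by time $3$, and then all tree vertices. Once we show that this is a NE, the bound follows from (3) and Lemma 1.

Suppose that $u$ has an improving deviation. It uses positive labels, reaches everyone, and makes no more purchases than before. Let $F$ be the set of edges bought by the other agents. If $u$ is a tree vertex, exactly one edge $e_u\in F$ is incident to it. Let $H$ be the original graph with $u$ and all $1$-edges deleted. After its first edge, every temporal path from $u$ lies in $H$.

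**Step 1: the number of purchases.** For each child $v$ of $u$, the subtree $T(v)$ is a component of $H$, and no edge of $F$ joins it to $u$. So $u$ must buy an edge into $T(v)$.

One further purchase, with its endpoint outside these subtrees, is necessary. If $u\in T_i$, then $e_u$ has label at least $3$ and does not lead to $b_i$. If $u=b_i$, its edges in $F$ all enter $T_i$. Whatever their labels, they lead only to $T_i\cup\{b_{3-i}\}$.

Hence $u$ buys exactly one edge into each $T(v)$, replacing $uv$, and one more edge $e^*$, replacing its main edge.

**Step 2: the labels.** If $v$ is not a leaf, reaching all of $T(v)$ from one entry point requires every edge of $T(v)$. So the replacement of $uv$ has label at most that of $uv$. The label of $e^*$ in the resulting graph is also at most that of the main edge:

- If $u\in T_i\setminus\{a_i\}$, then $e^*$ must lead to $b_1$ and $b_2$. Edges of label at least $3$ do not connect these, so $\lambda(e^*)=1$.
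- If $u=a_i$, then $e^*$ must lead to $b_i$ and $a_{3-i}$. Edges of label at least $4$ do not connect these, so $\lambda(e^*)\le2$.
- If $u=b_i$, then $e^*$ must lead to $a_{3-i}$ and $c_{3-i}$. Edges of label at least $5$ do not connect these, so $\lambda(e^*)\le3$.

**Step 3: the label cost when $e^*\notin F$.** The graph still has $m$ edges. Let $\mu$ and $\mu'$ be the pair counts of $u$ before and after the deviation.

Every edge of $F$ that was later than an edge bought by $u$ is also later than its replacement. This follows from Step 2 and the fact that nothing was later than a $6$-edge.

The remaining pairs counted by $\mu$ consist of the main edge and an edge to a child $v$, one pair per child. If the replacement of $uv$ has a different label from $e^*$, these two edges again contribute a pair. Otherwise its label is at most $2$. It then gains a pair with the $3$-edge $b_ia_{3-i}$, where $u\in T_i$. Thus $\mu'\ge\mu$, and the deviation is not improving.

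**Step 4: the label cost when $e^*\in F$.** Here $u$ buys an existing edge again to lower its label, and the graph has $m-1$ edges. Step 1 excludes $u=b_i$, so $e^*=e_u$. If $u$ has depth at least two, all edges of $H$ at its parent have label at least $4$, and $u$ does not reach $b_1$. Hence $u\in\{a_i,c_i\}$ for some $i$.

Originally, the main edge was the only purchase of $u$ that was earlier than $e_u$. The count in Step 3 therefore loses only one pair, and $\mu'\ge\mu-1$.

If $u=a_i$, then $e^*$ ends at $b_{3-i}$, whose only edge in $H$ has label $2$. So $\lambda(e^*)=1$, and $e^*$ gains a pair with that $2$-edge. This gives $\mu'\ge\mu$, and the label cost does not decrease.

If $u=c_i$, then $\mu=n+2(n-10)\ge m$, because $n\ge16$. Therefore
$$\frac{\mu'}{m-1}\ge\frac{\mu-1}{m-1}\ge\frac\mu m .$$
In no case is the deviation improving. ∎

## 6 Outlook and Open Questions

We determined the order of the PoA for proper labels, and its exact value for even $n$ over a range of lifetimes from $1+\log_2n$ to $1+\sqrt{n/3}$. Three finer questions remain.

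1. Does $\mathrm{PoA}/\sqrt n$ converge in the proper label model, and to what? Along even $n$, Theorems 8 and 10 place it asymptotically between $1/\sqrt{48}$ and $\sqrt{3/2}$.
2. With arbitrarily low labels and strict paths, is every equilibrium optimal?
3. With label cost $f^\uparrow$ and strict paths, is the PoS exactly $1$ for large $n$?

## References

[1] K. Axiotis and D. Fotakis. On the size and the approximability of minimum temporally connected subgraphs. ICALP 2016. arXiv:1602.06411.

[2] B. Baker and R. Shostak. Gossips and telephones. *Discrete Mathematics* 2 (1972), 191–193.

[3] D. Bilò, S. Cohen, T. Friedrich, H. Gawendowicz, N. Klodt, P. Lenzner and G. Skretas. Temporal network creation games. IJCAI 2023. arXiv:2305.07494.

[4] D. Bilò, S. Cohen, T. Friedrich, H. Gawendowicz, N. Klodt, P. Lenzner and G. Skretas. Temporal network creation games: The impact of non-locality and terminals. arXiv:2411.03973.

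[5] B.-M. Bui-Xuan, N.-M. Nguyen, M. Setbel, S. Tixeuil and Y. Yamauchi. The price of universal temporal reachability. arXiv:2603.15176.

[6] G. Fertin and A. Raspaud. A survey on Knödel graphs. *Discrete Applied Mathematics* 137 (2004), 173–195.

[7] A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou and S. Shenker. On a network creation game. PODC 2003.

[8] H. Gawendowicz, N. Klodt, A. Morgensterns and G. Skretas. Temporal network creation games: The impact of flexible labels. arXiv:2603.06406.

[9] D. Kempe, J. Kleinberg and A. Kumar. Connectivity and inference problems for temporal networks. *Journal of Computer and System Sciences* 64 (2002), 820–842.

[10] W. Knödel. New gossips and telephones. *Discrete Mathematics* 13 (1975), 95.
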